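# How far symmetric observations in ring networks can be from symmetric causal explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric observations in a causal network need not have an explanation in which all sources and all measurements are the same. We ask how large the discrepancy can be in ring networks, with a finite but unrestricted number of outcomes. In the triangle, every rotation-invariant classical distribution with uniform marginals acquires a symmetric classical realization when mixed with white noise at visibility $2\sqrt3-3$, and no larger constant works. In the ring of $n$ parties, we construct classical distributions, invariant under rotations and reflections, whose overlap (one minus the total variation distance) with every symmetric classical or quantum realization is at most $n^{1-n/2}+\varepsilon$. This is optimal when $n$ is a perfect square. If the identical devices are constrained only by no-signaling and independence of the sources, the worst-case overlap is $2^{-\Theta(n)}$, and at most $3/4$ in the triangle.

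## I. Introduction

When data have a symmetry, it is tempting to search only among the causal models that share it. The restriction is harmless in practice if some symmetric model always comes close to the data, even when none fits exactly.

William, Remy, Bancal, Cai, Brunner and Pozas-Kerstjens [1] proved that an exact fit can be impossible, following numerical evidence in Ref. [2]. They gave a permutation-invariant binary distribution that is classically realizable in the triangle, but not realizable with identical devices in any theory respecting relativistic causality. Later work has charted the symmetric binary distributions that have classical models [3].

The example of Ref. [1] is nevertheless close to a symmetric classical model. Let each source be uniform on four values, and let each party output $+1$ when its left value is at least its right value. Then three, two or one parties output $+1$ with probabilities $1/16$, $3/4$ and $3/16$. In Ref. [1] these probabilities are $0$, $0.763$ and $0.237$, so the total variation distance is $1/16$.

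In this work we show that the distance can approach $1/4$ in the triangle, and $1$ in large rings, whatever the physical theory. We also give symmetrization procedures that limit every possible counterexample. The examples and the procedures meet exactly in two cases: the classical white-noise threshold of the triangle, and the classical and quantum distance in rings with a square number of parties. We know of no earlier bounds on these worst-case quantities beyond what follows from Ref. [1].

## II. Observations versus their best symmetric explanations

The $n$-ring, $n\ge3$, has parties and independent sources indexed modulo $n$. Party $k$ receives a system from source $k$ on its left and from source $k+1$ on its right. All parties use the same finite alphabet. As in Ref. [1], a realization is *symmetric* if all sources distribute the same state and all parties perform the same measurement. Invariance under exchanging left and right is not required.

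Let $\mathcal C$ be the set of distributions with a symmetric classical realization. Let $\mathcal Q$ be the set with a symmetric classical or quantum realization, of any dimension.

For arbitrary theories we use inflation [1,4,5]: identical devices can also be arranged in larger rings. We write $q\in\mathcal N$ if there are rotation-invariant distributions $q_k$ on all rings of size $k\ge n$, with $q_n=q$, such that

- (i) in each $q_k$, sets of parties with no common source are independent;
- (ii) $q_k$ and $q_{k+1}$ agree on $k-1$ consecutive parties.

Thus $\mathcal C\subseteq\mathcal Q\subseteq\mathcal N$. For $n=3$, the members of $\mathcal N$ pass every level of the hierarchy of Ref. [1].

The *overlap* of two distributions is $\operatorname{ov}(p,q)=\sum\min(p,q)$. For $\mathcal S\in\{\mathcal C,\mathcal Q,\mathcal N\}$, its worst-case value is

$$\Omega_n(\mathcal S)=\inf_p\ \sup_{q\in\mathcal S}\operatorname{ov}(p,q).$$

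The infimum runs over all finite alphabets and all rotation-invariant $p$ that have a classical realization in the $n$-ring.

Write $p_v=vp+(1-v)p_{\rm unif}$ for the mixture with white noise, and put $v_*=2\sqrt3-3\approx0.4641$.

**Result 1.** *Consider the triangle.*

*(a) Let $p$ be rotation invariant, with uniform one-party marginals and a classical (quantum) realization. Then $p_v$ has a symmetric classical (quantum) realization for all $0\le v\le v_*$.*

*(b) For every $v\in(v_*,1]$ there is a permutation-invariant $p$ with uniform one-party marginals such that $p$ and $p_v$ have classical realizations, but $p_v\notin\mathcal C$. One can have $p_v\notin\mathcal Q$ if $v>1/\sqrt3$, and $p_v\notin\mathcal N$ if $v>3/4$.*

**Result 2.** *For every $n\ge3$,*

$$n\lceil\sqrt n\,\rceil^{-n}\le\Omega_n(\mathcal C)\le\Omega_n(\mathcal Q)\le n^{1-n/2}.$$

*In particular, equality holds throughout when $n$ is a perfect square.*

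**Result 3.** *For every $n\ge3$,*

$$8^{-n}\le\Omega_n(\mathcal N)\le\min\left\{\tfrac n{n+1},\,0.92\right\}^{\lfloor n/3\rfloor}.$$

All impossibility statements come from one family of distributions, which is also invariant under reflections.

## III. A counterexample with fractional charge

The example is of token-counting type [6], in that the outputs have a conserved sum. We make the charge per party fractional. That such a filling obstructs translation symmetry is the idea behind the Lieb–Schultz–Mattis theorem [7]. The version closest to ours, for point charges with bounded fluctuations, is due to Aizenman, Goldstein and Lebowitz [8].

We hide the broken symmetry from the observations with a standard device from the theory of characteristic functions [9]. Consider the even probability density

$$g(t)=\frac3{4n}\left(\frac{\sin(\pi t/2n)}{\pi t/2n}\right)^4 .$$

It has a finite variance $\sigma^2$, and its Fourier transform $\int g(t)e^{-2\pi i\xi t}dt$ vanishes for $|\xi|\ge1/n$.

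Let $h$ be $tg$, $t^2g$, or a product of between one and $n$ translates of $g$. Then $h$ is continuous, $h(t)=O(t^{-2})$, and its Fourier transform vanishes at all nonzero integers. Poisson summation gives

$$\sum_{t\in c+\mathbb Z}h(t)=\int h(t)\,dt\qquad\text{for every }c\in\mathbb R.\tag{1}$$

Source $k$ sends to both its parties a number $y_k\in k/n+\mathbb Z$, chosen with probability $g(y_k)$. By Eq. (1), this is a probability distribution with mean $0$ and variance $\sigma^2$. Party $k$ outputs

$$u_k=y_{k+1}-y_k\in 1/n+\mathbb Z .$$

The outputs sum to zero. For such outputs, put $b_k=u_0+\dots+u_{k-1}$, with $b_0=0$. Their probability is

$$P(u)=\sum_{t\in\mathbb Z}\prod_{k=0}^{n-1}g(t+b_k)=\int\prod_{k=0}^{n-1}g(t+b_k)\,dt .$$

Rotating the outputs translates the multiset $\{b_k\}$, and reversing them negates it. Neither operation changes the integral. Hence $P$ is invariant under rotations and reflections, which for $n=3$ are all the permutations.

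It is already easy to see that $P$ has no symmetric realization. In the $(n+1)$-ring, each output would have mean $0$ and variance $2\sigma^2$. Neighbors would have covariance $-\sigma^2$, and all other pairs would be independent. The sum of the outputs would then have mean and variance zero, although it lies in $1/n+\mathbb Z$.

To amplify this contradiction, let $P_N$ consist of $N$ independent copies of $P$. Party $k$ now outputs a vector $a_k\in\Lambda=(1/n+\mathbb Z)^N$, whose distribution we call $\mu$. Appendix A converts $P_N$ into a distribution with a finite alphabet and uniform marginals, at a cost $o(1)$ in all our bounds. We therefore work with the countable alphabet $\Lambda$. Throughout, $n$ is fixed and $N\to\infty$.

Use the inner product $\langle a,b\rangle=a\cdot b/(N\sigma^2)$ and its norm. By the law of large numbers, under $P_N$,

$$\|a_k\|^2\to2,\qquad\langle a_k,a_{k+1}\rangle\to-1\qquad\text{in probability.}\tag{2}$$

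If $n\nmid k$, every sum $S$ of $k$ elements of $\Lambda$ satisfies

$$\|S\|^2\ge\delta:=(n\sigma)^{-2}.\tag{3}$$

For each $N$, let $q$ be any rotation-invariant distribution on $\Lambda^n$, with one-party marginal $\nu$. Define the set of typical outputs

$$G=\{a\in\Lambda:\ \|a\|^2\le3,\ \ \nu(a)\le\sqrt N\,\mu(a)\}.$$

The second condition fails on a set of $\mu$-measure at most $N^{-1/2}$, so $\mu(G)\to1$. For fixed $b$ we have $\mathbb E_{a\sim\mu}\langle a,b\rangle^2=2\|b\|^2/N$. Hence, if $a$ and $b$ are independent with law $\nu$,

$$\mathbb E\left[\mathbf 1_G(a)\mathbf 1_G(b)\langle a,b\rangle^2\right]\le 6/\sqrt N.\tag{4}$$

Independent typical outputs are thus nearly orthogonal, whichever devices produced them.

## IV. Incompatibility with any physical theory

We now prove the upper bound in Result 3. It uses only the $(n+1)$-ring, which for the triangle is the first level of the hierarchy in Ref. [1]. The lower bound is proved in Appendix C.

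Let $q\in\mathcal N$. Call a pair of neighboring parties a *link*. The link $(k,k+1)$ is *tight* if

$$a_k,a_{k+1}\in G\qquad\text{and}\qquad\|a_k\|^2+2\langle a_k,a_{k+1}\rangle\le\frac{\delta}{2(n+1)} .$$

Under $P_N$, all links are tight with probability $1-o(1)$. Let $\tau$ be the probability that a given link is tight under $q$. By (ii), it is the same under $q_{n+1}$.

Suppose that all links of the $(n+1)$-ring are tight, and expand $\|\sum_ka_k\|^2$. By Eq. (3), the inner products between distinct non-neighboring parties contribute at least $\delta/2$. By (i) and Eq. (4), this has probability $o(1)$. The union bound therefore gives $(n+1)(1-\tau)\ge1-o(1)$, that is,

$$\tau\le \frac n{n+1}+o(1).$$

For large rings, the Lovász local lemma [10] does better. Suppose each of $m$ events has probability at most $\frac15(\frac45)^4=0.08192$ and is mutually independent of all but four of the others. The lemma states that none of them occurs with probability at least $(4/5)^m$. By (i), the failures of the $n+1$ links have this dependency structure. Hence $\tau\le0.92$ for large $N$.

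Finally, in the $n$-ring the links $(3j,3j+1)$ with $0\le j<\lfloor n/3\rfloor$ are independent. Thus

$$\operatorname{ov}(P_N,q)\le q(\text{all links tight})+o(1)\le\tau^{\lfloor n/3\rfloor}+o(1).\qquad\blacksquare$$

## V. Spectral approach

This section proves Result 2.

### A symmetric realization from random labels

Let $m=\lceil\sqrt n\,\rceil$. Since $n\le m^2$, there is a cyclic word $w_0\dots w_{n-1}$ over $m$ letters whose $n$ consecutive pairs are distinct [11]. For $n=m^2$, it is an Euler circuit of the complete directed graph with loops.

Take a realization of a rotation-invariant $p$. Each new source sends one uniformly random letter to both its parties, together with an independent copy of each of the $n$ original sources. A party *plays role $k$* by applying the measurement of original party $k$ to the system of type $k$ on its left and the system of type $k+1$ on its right. It plays role $k$ when it sees the letters $(w_k,w_{k+1})$, and role $0$ if its pair of letters is not in the word.

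With probability $nm^{-n}$ the letters spell a rotation of the word, and the outputs then follow $p$. This symmetric realization satisfies

$$q\ge nm^{-n}p,\tag{5}$$

which gives the lower bound.

### The transfer operator

Fix a symmetric classical or quantum realization, and a complex function $f$ of one output with $|f|\le1$. We claim that there is an operator $T$ of Hilbert–Schmidt norm at most $1$ such that, in every ring of $k\ge3$ of these devices,

$$\mathbb E\prod_{j=0}^{k-1}f(a_j)=\operatorname{tr}T^k.\tag{6}$$

Estimates of this kind also underlie the quantum Finner inequality [12].

Classically, $T$ has the kernel $\mathbb E[f(a)\mid x,y]$, where $x$ and $y$ are the two source values.

In the quantum case, purify the source and give the purifying system to one of its parties. Write the state in Schmidt form as $\sum_is_i|ii\rangle$. If $\{M_a\}$ is the measurement, then $O=\sum_af(a)M_a$ has norm at most $1$. Set

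$$T_{ii',jj'}=\sqrt{s_is_{i'}s_js_{j'}}\ \langle i'j'|O|ij\rangle .$$

The inequality $2s_is_js_{i'}s_{j'}\le s_i^2s_j^2+s_{i'}^2s_{j'}^2$ gives $\sum|T_{ii',jj'}|^2\le\|O\|^2\le1$. Expanding Born's rule gives Eq. (6).

List the eigenvalues $\lambda_j$ of $T$ with algebraic multiplicity and by decreasing modulus, padding with zeros. Weyl's inequality and Lidskii's theorem [13] give

$$\sum_j|\lambda_j|^2\le1,\qquad\operatorname{tr}T^k=\sum_j\lambda_j^k\quad(k\ge2).$$

In particular, $|\operatorname{tr}T^k|\le1$.

### Fractional charge makes the spectrum symmetric

Let $q\in\mathcal Q$. Let $E$ be the event that all $n$ outputs lie in $G$ and sum to zero. Since $P_N(E)\to1$, it suffices to show that

$$\limsup_{N\to\infty}q(E)\le n^{1-n/2}.\tag{7}$$

Take $t$ uniform in $[0,1]^N$, and let $T_t$ be the operator for $f(a)=\mathbf 1_G(a)e^{2\pi i\,t\cdot a}$. A sum of $n$ outputs is an integer vector, so

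$$\mathbb E_t\operatorname{tr}T_t^n=q(E).$$

Similarly, $\mathbb E_t|\operatorname{tr}T_t^k|^2$ is the probability that two independent $k$-rings have all their outputs in $G$ and have equal sums $S=S'$. If $n\nmid k$, Eq. (3) then gives $\langle S,S'\rangle\ge\delta$. Some output of the first ring must have inner product at least $\delta/k^2$ with some output of the second. By Eq. (4),

$$\mathbb E_t|\operatorname{tr}T_t^k|^2\le\frac{6k^6}{\delta^2\sqrt N}\qquad(k\ge3,\ n\nmid k).$$

The quantity $R(t)=\sum_{k\ge3,\,n\nmid k}2^{-k}|\operatorname{tr}T_t^k|^2$ therefore has mean $o(1)$. By Markov's inequality and $|\operatorname{tr}T_t^n|\le1$, we can choose $t_N$ with

$$R(t_N)\to0,\qquad\operatorname{Re}\operatorname{tr}T_{t_N}^n\ge q(E)-o(1).$$

Pass to a subsequence along which $q(E)$ tends to its upper limit and, for every $j$, the $j$th eigenvalue of $T_{t_N}$ tends to some $\lambda_j$. The $j$th eigenvalue has modulus at most $j^{-1/2}$, so all power sums of order $k\ge3$ converge. The limit satisfies

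$$\sum_j|\lambda_j|^2\le1,\qquad\operatorname{Re}\sum_j\lambda_j^n\ge\limsup q(E),\qquad\sum_j\lambda_j^k=0\quad(k\ge3,\ n\nmid k).$$

Let $\zeta=e^{2\pi i/n}$. The sequences $(\lambda_j)$ and $(\zeta\lambda_j)$ have the same power sums of every order $k\ge3$. These sums are the Taylor coefficients of the meromorphic function $\sum_j\lambda_j^3/(1-\lambda_jz)$. Its poles and residues determine the nonzero $\lambda_j$ with their multiplicities.

The nonzero $\lambda_j$ thus split into groups $\{\lambda,\zeta\lambda,\dots,\zeta^{n-1}\lambda\}$. If the groups have moduli $r_i$, then $n\sum_ir_i^2\le1$, and

$$\Big|\sum_j\lambda_j^n\Big|\le n\sum_ir_i^n\le n\Big(\sum_ir_i^2\Big)^{n/2}\le n^{1-n/2}.$$

This proves Eq. (7). $\blacksquare$

## VI. The critical visibility of the triangle

This section proves Result 1.

### Reaching the threshold

Each source draws a label $j\in\{0,1,\dots\}$ with probability $(1-\theta)\theta^j$ and sends it to both its parties. For each *level* $0,\dots,j$, it also sends an independent copy of each of the three original sources.

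A party with left label $\ell$ and right label $r$ uses the systems of level $\min(\ell,r)$. It plays role $0$ if $\ell=r$, role $1$ if $\ell<r$, and role $2$ if $\ell>r$.

Two neighbors measure parts of the same system exactly when they use the same level and the role increases by one, modulo $3$, from left to right. For each of the transitions $0\to1$, $1\to2$ and $2\to0$, this forces two labels to be equal and the third to be larger. On that event all three links match, and the outputs follow $p$. Otherwise no link matches, and the outputs are independent and uniform.

We therefore obtain exactly $p_v$, with

$$v=3\sum_{j\ge0}(1-\theta)^2\theta^{3j+1}=\frac{3\theta(1-\theta)^2}{1-\theta^3}.$$

The identity

$$v_*(1-\theta^3)-3\theta(1-\theta)^2=2\sqrt3\,(1-\theta)\Big(\theta-\tfrac{\sqrt3-1}2\Big)^2\tag{8}$$

shows that $v$ takes every value in $[0,v_*]$. This proves part (a).

The nested labels reproduce the Mubayi–Rödl construction in extremal combinatorics. Falgas-Ravry and Vaughan showed that it maximizes the density of induced three-vertex out-stars, with the same value $2\sqrt3-3$ [14]. The optimality statement we need is a different one, and we prove it directly.

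### Optimality of the threshold

We take for $p$ the finite version of $P_N$ from Appendix A, with $N$ large. For every $v$, the mixture $p_v$ has an asymmetric classical realization: with probability $1-v$, one source tells its two parties to output private noise.

Since $\operatorname{ov}(p,p_v)\ge v$, the claims about $\mathcal Q$ and $\mathcal N$ follow from Sections V and IV.

For $\mathcal C$, suppose that for infinitely many $N$ some $q\in\mathcal C$ is within total variation distance $o(1)$ of $vP_N+(1-v)\mu^{\otimes3}$. By Appendix A, it suffices to deduce that $v\le v_*$.

*Step 1: inflation.* Fix $\varepsilon>0$ and $M\ge5/\varepsilon$. Draw $M$ independent source values. For each ordered pair of distinct indices $x,y\in\{1,\dots,M\}$, feed the corresponding values to a copy of the party, and call its output $a_{xy}$.

In this proof, a *triple* is an ordered triple of distinct indices. For every triple, $(a_{xy},a_{yz},a_{zx})$ has law $q$. Call the triple *closed* if these vectors sum to zero and their three mutual inner products are at most $-4/5$.

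By Eq. (2) and the near-orthogonality of independent samples of $\mu$, each triple is closed with probability $v+o(1)$. Moreover, with probability $1-o(1)$:

- in every triple that is not closed, the three inner products have modulus at most $1/5$;
- $|\langle a_{xy},a_{zw}\rangle|\le1/5$ for all distinct $x,y,z,w$.

For large $N$, fix an outcome with these two properties and with at least $vM(M-1)(M-2)-1$ closed triples.

*Step 2: an exchange rule.* Suppose that $(x,y,z)$, $(x',y,z)$ and $(x,y,z')$ are closed, and that $x'\ne z'$. Then $(x',y,z')$ is closed.

This is trivial if $x'=x$ or $z'=z$. Otherwise the five indices are distinct. Since $a_{yz'}+a_{z'x}=-a_{xy}=a_{yz}+a_{zx}$, we get

$$\langle a_{x'y},a_{yz'}\rangle=\langle a_{x'y},\,a_{yz}+a_{zx}-a_{z'x}\rangle\le-\tfrac45+\tfrac25<-\tfrac15 ,$$

so the triple is closed. By rotation, the rule holds for any two of the three positions.

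*Step 3: boxes.* A *box* is a set $X\times Y\times Z$, with each side of size at least $\varepsilon M$, all of whose triples are closed.

Given a closed triple $(x,y,z)$, let $X=\{x':(x',y,z)\text{ is closed}\}$, and define $Y$ and $Z$ likewise. Repeated use of the exchange rule shows that all triples of $X\times Y\times Z$ are closed. At most $3\varepsilon M^3$ closed triples have one of these sets smaller than $\varepsilon M$. All other closed triples lie in a box.

Let $X\times Y\times Z$ be a box that is maximal under inclusion. We claim that a closed triple with two entries in the corresponding sides lies in the box.

Indeed, let $(x,y,w)$ be closed, with $x\in X$ and $y\in Y$. Given $x'\in X\setminus\{y,w\}$, pick $z\in Z\setminus\{x,x',y\}$. The exchange rule shows that $(x',y,w)$ is closed, and the second entry can be changed in the same way. As the sides have at least five elements, such changes connect all triples of $X\times Y\times\{w\}$. Maximality gives $w\in Z$.

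Now suppose that the faces $X\times Y$ and $X'\times Y'$ of two maximal boxes share an off-diagonal point. By the claim, the boxes share a triple. The triples of a box are connected by changes of one entry, so the claim shows that the boxes coincide.

*Step 4: no box is invariant under rotation.* Such a box would have $X=Y=Z$. Put $h_{xy}=a_{xy}+a_{yx}$, so that $h_{xy}+h_{yz}+h_{zx}=0$ for all triples in $X$.

Name five elements of $X$ as $1,\dots,5$. Adding the relations for $123$ and $124$ and subtracting those for $134$ and $234$ gives $h_{12}=h_{34}$. In the same way, $h_{12}$, $h_{23}$ and $h_{31}$ all equal $h_{45}$. Hence $3h_{45}=0$, which contradicts $h_{45}\in(2/3+\mathbb Z)^N$.

*Step 5: counting.* Rotation permutes the maximal boxes in orbits of size three. Choose one box from each orbit. By Steps 3 and 4, all the faces $X\times Y$, $Y\times Z$ and $Z\times X$ of the chosen boxes are pairwise disjoint off the diagonal.

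Each face has at least $\frac45\varepsilon^2M^2$ off-diagonal points, so there are at most $2/\varepsilon^2$ faces. Two faces meet in a product set contained in the diagonal, hence in at most one point. Deleting at most $2/\varepsilon^4$ indices from all sides therefore makes the faces disjoint.

Appendix B shows that boxes with disjoint faces, together with their rotations, cover at most $v_*M^3$ points. Consequently,

$$vM(M-1)(M-2)-1\le v_*M^3+3\varepsilon M^3+6\varepsilon^{-4}M^2 .$$

Letting $M\to\infty$ and then $\varepsilon\to0$ gives $v\le v_*$. $\blacksquare$

## VII. Discussion

Restricting a search to symmetric models can cause large errors. With four parties, the worst-case total variation distance from symmetric classical or quantum models is exactly $3/4$. As the ring grows, the distance tends to $1$ even against arbitrary no-signaling devices.

The proofs also give the cost for likelihood-based inference. If $n$ is a perfect square, then with $p$ ranging as in the definition of $\Omega_n$,

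$$\sup_p\ \inf_{q\in\mathcal C}D(p\|q)=\sup_p\ \inf_{q\in\mathcal Q}D(p\|q)=\left(\tfrac n2-1\right)\log n ,$$

where $D$ is the relative entropy. Equation (5) gives the upper bound. Data processing, applied to the event $E$ of Eq. (7), gives the lower bound. With four parties, imposing the symmetry costs two bits of expected log-likelihood per sample in the worst case.

Several constants remain undetermined. In the triangle, we only know that $\Omega_3(\mathcal C)$, $\Omega_3(\mathcal Q)$ and the quantum visibility threshold lie in $[2\sqrt3-3,\,1/\sqrt3]$. Their no-signaling counterparts lie in $[2\sqrt3-3,\,3/4]$. Our examples also use growing alphabets, so they do not locate the binary boundary studied in Ref. [1].

## Appendix A: Finite alphabets and uniform marginals

Partition $[0,1)$ into intervals $I_a$ of length $\mu(a)$, for $a\in\Lambda$. Partition it also into $d$ equal cells. To *encode* $a$, pick a uniform point of $I_a$ and report its cell. To *decode* a cell, return the $a$ whose interval contains the left endpoint of the cell.

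The encoding of $\mu$ is exactly uniform. For $d$ large enough, decoding recovers a sample of $\mu$ with probability at least $1-1/N$.

Let $p$ be $P_N$ with each output encoded independently. It is classical, has the symmetries of $P_N$, and has uniform marginals. Decoding preserves each of $\mathcal C$, $\mathcal Q$ and $\mathcal N$, and it cannot decrease the overlap. Thus, if $q'$ is the decoding of $q$,

$$\operatorname{ov}(p,q)\le\operatorname{ov}(P_N,q')+n/N .$$

Likewise, for $n=3$, the decoding of $p_v$ is within distance $3/N$ of $vP_N+(1-v)\mu^{\otimes3}$.

## Appendix B: The packing inequality

**Lemma.** *Let $X_i,Y_i,Z_i$ be subsets of a finite set, with densities $x_i,y_i,z_i$. Suppose that all the faces $X_i\times Y_i$, $Y_i\times Z_i$ and $Z_i\times X_i$ are pairwise disjoint. Then*

$$V:=3\sum_ix_iy_iz_i\le v_* .$$

*Proof.* Discard the boxes with an empty side. Put $V_i=3x_iy_iz_i$ and $s_i=x_iy_i+y_iz_i+z_ix_i$. Disjointness gives $\sum_is_i\le1$, and the arithmetic–geometric mean inequality gives $V_i\le s_i^{3/2}/\sqrt3$.

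The three faces of one box are disjoint, so at most one pair of its sides intersects. After rotating, we may assume that $Z_i$ is disjoint from $X_i\cup Y_i$. Therefore

$$\frac{V_i}{s_i}=\frac3{1/x_i+1/y_i+1/z_i}\le\frac3{2/(1-z_i)+1/z_i}\le\frac3{(1+\sqrt2)^2}<0.515 .$$

Let $\kappa\le1/\sqrt3$ be the supremum of $V$ over all such families. Suppose that $\kappa>v_*$, and take any family with $V>v_*>0.4641$.

*One box dominates.* Let $s=s_1$ be the largest $s_i$, and drop the subscript $1$ from the sides of this box. Since $V\le\sqrt{s/3}$, we have $s>0.64$. We also have

$$V\le0.515\,s+(1-s)^{3/2}/\sqrt3 .$$

The right side is convex, and it is below $0.464$ at both $s=0.64$ and $s=0.8$. Hence $s>0.8$. The other boxes then contribute less than $0.052$, so $3xyz>0.412$.

Put $w=(x+y)/2$ and $d=1-z-w\ge0$. Then $z(1-z)^2\ge zw^2>0.137$, which implies

$$0.2<z<0.47,\qquad w>0.37/\sqrt z\ge0.925-0.86z .\tag{B1}$$

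The last inequality follows by taking the tangent at $z=0.36$.

*The other boxes.* Let $D=X\cap Y$, and let $R$ be the complement of $D\cup Z$. The density of $D$ is at least $x+y-(1-z)$, so the density of $R$ is at most $2d$.

The other boxes and their rotations are disjoint sets of total density $V-V_1$. None of their points has a cyclically consecutive pair of entries in $D\times D$, $D\times Z$ or $Z\times D$, because these sets lie in faces of the first box. Their points are therefore of three kinds:

- Points of $Z^3$. These have density at most $\kappa z^3$, as one sees by intersecting all sides with $Z$.
- Points with one entry in $R$ and two in $Z$. These have density at most $6dz^2$.
- Points with at least two entries in $R$. These have density at most $12d^2$.

Since $V_1\le3zw^2=3z(1-z)^2-3zd(1-z+w)$, we obtain

$$V\le3z(1-z)^2+\kappa z^3-3d\left[(4+z)w-3z^2+5z-4\right].$$

By Eq. (B1), the bracket is at least $-3.86z^2+2.485z-0.3$. This concave function is positive at $z=0.2$ and at $z=0.47$, hence also between them.

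Equation (8) now gives $V\le v_*(1-z^3)+\kappa z^3$, so $V-v_*\le(\kappa-v_*)/8$. Letting $V\to\kappa$ contradicts $\kappa>v_*$. $\blacksquare$

## Appendix C: The no-signaling lower bound

Let $p$ be rotation invariant with a classical realization, and put $\rho=1/8$. We construct $q\in\mathcal N$ with $q\ge\rho^np$. The inclusion–exclusion below is modeled on Shearer's extremal measure for the local lemma [15].

*Random links.* On each ring we first choose a random set $W$ of links. On the $n$-ring, include each link independently with probability $\rho$.

Call a set of links *short* if it does not contain $n-1$ consecutive links. On rings of size $k>n$, we require

$$\Pr(W\supseteq S)=\rho^{|S|}\,\mathbf 1[S\text{ is short}].\tag{C1}$$

By inclusion–exclusion, this defines a probability distribution provided that, for every short $U$,

$$Z:=\sum_{S\supseteq U,\ S\text{ short}}(-\rho)^{|S\setminus U|}\ge0 .$$

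The links of $U$ group the parties into arcs. The sum runs over the ways of merging consecutive arcs into blocks of at most $n-1$ parties, with weight $-\rho$ per merger. Let $Z_I$ be the same sum for an open interval $I$ of arcs, with $Z_\emptyset=1$.

We claim that $Z_I\ge Z_{I'}/2>0$ whenever $I'$ is $I$ with an end arc removed. Sort the terms by the number $j$ of arcs merged with that end arc. Induction gives

$$Z_I\ge Z_{I'}\Big(1-\sum_{j\ge1}(2\rho)^j\Big)=\tfrac23Z_{I'} .$$

On the ring, fix one arc and let $I$ consist of the others. A block made of the fixed arc and $j$ further arcs can be chosen in at most $j+1$ ways. Hence

$$Z\ge Z_I\Big(1-\sum_{j\ge1}(j+1)(2\rho)^j\Big)=\tfrac29Z_I>0 .$$

*Outputs.* For $k>n$, each arc formed by $W$ has at most $n-1$ parties. The arcs output independent samples of the corresponding marginals of $p$.

For $k=n$, run a uniformly rotated realization of $p$. Replace the source of each link outside $W$ by two independent copies, one for each of its parties. All links lie in $W$ with probability $\rho^n$, so $q_n\ge\rho^np$.

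Every $q_k$ is rotation invariant. Its marginal on a proper subset $J$ of the parties has the same description for all $k\ge n$: group $J$ into arcs using the links of $W$ inside $J$, and fill these arcs independently with marginals of $p$. For $k>n$, this uses the fact that sets of parties with no common source are independent under $p$.

The law of the links inside $J$ is determined by Eq. (C1), which holds for these links also when $k=n$. It factorizes over the connected components of $J$ and does not depend on $k$. Conditions (i) and (ii) follow, so $q_n\in\mathcal N$. $\blacksquare$
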